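# Rank-k Acceleration of Temporal Difference Learning in d + k² Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated gradient TD (ATD) speeds up policy evaluation with a rank-$k$ preconditioner, and pays order $dk$ in memory and per-step computation for $d$ features. We ask whether this price is necessary. The memory is necessary if the preconditioner is stored, but we show that the preconditioner can instead be sampled from the data stream. The resulting single-pass algorithm (1) uses $O(d)+\tilde O(k^2)$ memory and, after a short setup, amortized linear time per step, (2) reaches the accuracy of least squares TD, including the leading constant, and (3) does so after a number of samples that depends only logarithmically on the $k$ largest eigenvalues of the feature covariance. Nearly $\sqrt d$ eigenvalues can therefore be removed within the budget of plain TD. For regression with power-law spectra, the algorithm attains the rates recently proved optimal for rank-$k$ preconditioned momentum, with memory about $d+k^2$ in place of $dk$.

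## Introduction

Policy evaluation with $d$ linear features involves a trade between memory and data. Least squares TD (LSTD) stores a $d\times d$ matrix and is unaffected by the conditioning of the features. Stochastic TD methods store a few vectors. They can match LSTD asymptotically, but the known sample thresholds are polynomial in the condition number of the feature covariance (Li, Lan, and Pananjady 2021).

Several methods lie between these two. LSTD on $k$ random projections of the features needs only a $k\times k$ matrix, but is biased (Ghavamzadeh et al. 2010). Truncated LSTD is also biased (Gehring, Pan, and White 2016). Pan, White, and White (2017) avoid the bias in ATD by using a rank-$k$ approximation only as a preconditioner. ATD and its sketched variant (Pan, Sadeqi Azer, and White 2017) store $d\times k$ factors. So does the regression method of Wan and Fang (2026), which adds momentum and comes with a matching lower bound on the rank. In these methods, each eigenvalue removed costs another vector of memory.

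We ask whether one can have the unbiased acceleration of ATD at the memory cost of random projections. We show that one can. Our algorithm, *sampled ATD* (SATD), keeps only the inverse covariance of the projected features. Whenever the missing $d\times k$ factor is needed, its action is simulated from fresh samples. The main technical point is that the simulation can cancel its own noise, so that about $k$ samples suffice.

We prove a finite-sample guarantee for transitions, for episodes with eligibility traces, and for a single mixing trajectory. We also show that no stored preconditioner of comparable quality fits in this memory.

## Background and Problem Formulation

A fixed policy generates features $x_t\in\mathbb R^d$, rewards $r_{t+1}$ and discounts $\gamma_{t+1}$. A *sample* is either one episode or, when $\lambda=0$, one transition from the stationary distribution. With the trace $e_t=\gamma_t\lambda e_{t-1}+x_t$, a sample defines

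$$\hat C=\sum_t x_tx_t^\top,\qquad \hat A=\sum_t e_t(x_t-\gamma_{t+1}x_{t+1})^\top,\qquad \hat b=\sum_t e_tr_{t+1}.$$

We assume that these have finite second moments, and write $C,A,b$ for their means. Samples are i.i.d. and each is read once. Appendix A treats a single trajectory. Linear regression is the case $\gamma_t=0$.

For a given vector $p$, the quantities $\hat Cp$, $\hat Ap$ and $\hat b$ can be accumulated in $O(d)$ memory and $O(d)$ time per transition. For the analysis we write $\hat C=X^\top X$ and $\hat A=X^\top D$, where $X$ has rows $x_t^\top$. For one transition, $D=(x_t-\gamma_{t+1}x_{t+1})^\top$. Appendix B gives $D$ for episodes.

The TD fixed point $w^\star$ solves $Aw=b$. Put $\xi=\hat b-\hat Aw^\star$. When $A$ is invertible, LSTD on $n$ samples satisfies

$$w_{\rm LSTD}=w^\star+A^{-1}\bar\xi+o_P(n^{-1/2}),\tag{1}$$

where $\bar\xi$ is the sample average of $\xi$. Our goal is to reach this expansion with few samples and little memory.

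We write $\|p\|_Y^2=p^\top Yp$ whenever $Y+Y^\top\succeq0$. The eigenvalues of $C$ are $\lambda_1\ge\dots\ge\lambda_d$. Memory is counted in real numbers, and arithmetic is exact. The letter $c$ denotes sufficiently large absolute constants, and $\tilde O$ hides logarithmic factors.

## Algorithm derivation

ATD multiplies the TD update by the pseudoinverse of a low-rank approximation of $A$, plus a multiple of the identity. We precondition with an inverse covariance instead, as in least squares policy evaluation (Nedić and Bertsekas 2003), and we replace this matrix by a random operator.

**Augmented features.** Let $S$ be an $s\times d$ subsampled randomized Hadamard transform, with $s$ slightly larger than $k$. To construct it, take the first $d$ columns of the smallest $\pm1$ Walsh–Hadamard matrix of order at least $d$, and give the columns independent random signs. Then sample $s$ rows uniformly with replacement and divide by $\sqrt s$.

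We append $Sx$ to the features. The weights become $\phi=(y,u)\in\mathbb R^{d+s}$, and they represent $w=F\phi$, where $F=[\,I\;\;S^\top]$. For ridge parameters $\nu>0$ and $\eta\ge0$, define

$$\Lambda={\rm diag}(\eta I_d,\nu I_s),\qquad \Gamma=F^\top CF+\Lambda,\qquad \tilde A=F^\top AF+\Lambda .$$

We solve $\tilde A\phi=F^\top b$. When $\eta=0$ the solution is $(w^\star,0)$, so the augmentation causes no bias.

Let $J_0=[I;0]$ and $J=[0;I]$ embed the two blocks of weights, and put

$$G=SCS^\top+\nu I,\qquad U=G^{-1}SC,\qquad R=J_0-JU,\qquad Q=\eta I+C-CS^\top G^{-1}SC.$$

Then $J^\top\Gamma J=G$, $J^\top\Gamma R=0$ and $R^\top\Gamma R=Q$. Block inversion gives, for $t\ge0$,

$$W_t:=(\Gamma+tJ_0J_0^\top)^{-1}=JG^{-1}J^\top+R(Q+tI)^{-1}R^\top.\tag{2}$$

As we will show, the Schur complement $Q$ behaves like $C+\eta I$ with its eigenvalues clipped at $\nu$. This is the benefit of a low-rank preconditioner. The obstacle is the *lift* $R$, which contains the $s\times d$ matrix $U$.

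**Setup.** A *batch* is an average $\bar C$ of $\hat C$ over $m$ fresh samples. We average $(S\bar CS^\top+\nu I)^{-1}$ over a logarithmic number of batches, and store half of this average as $M$.

**Sampling the lift.** Write $\hat\Gamma=F^\top\bar CF+\Lambda$. Substituting one batch into $U$ would cancel the large eigenvalues only in part. We use $h$ independent batches and set

$$\hat R=(I-JMJ^\top\hat\Gamma_h)\cdots(I-JMJ^\top\hat\Gamma_1)J_0.\tag{3}$$

Each factor corrects the sampling errors left by the preceding ones. Both $\hat Ry$ and $\hat R^\top\psi$ can be computed in one pass, the latter by labeling the batches in reverse order. Every use of $\hat R$ or $\hat R^\top$ draws new samples.

**Sampling the inverse.** Given $g\in\mathbb R^{d+s}$, define $\nabla(y)=\hat R^\top(\hat\Gamma\hat Ry-g)$, with three independent operators. From $z_0=v_0=0$, run $T$ steps of the momentum recursion of Jain et al. (2018):

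$$y_i=\frac{z_i+\tau v_i}{1+\tau},\qquad z_{i+1}=y_i-\alpha'\nabla_i,\qquad v_{i+1}=(1-\tau)v_i+\tau y_i-\frac{\tau}{\mu'}\nabla_i,\tag{4}$$

where $\nabla_i=\nabla(y_i)$. Let $\bar y$ be the average of $y_0,\dots,y_{T-1}$. Following (2), we set

$$\hat Bg=JMJ^\top g+\hat R\bar y .$$

**The update.** An *epoch* of size $(n_1,n_2)$ starts from weights $\phi$. It first averages the TD update over $n_1$ samples, which gives $g=F^\top(\bar b-\bar AF\phi)-\Lambda\phi$. From $p_0=0$, it then takes as many steps of

$$p_{t+1}=p_t+\alpha\hat B_t\big(g-(F^\top\bar A_tF+\Lambda)p_t\big)\tag{5}$$

as $n_2$ further samples allow. Each $\bar A_t$ averages $m'$ fresh samples. Finally, it adds to $\phi$ the average $\bar p$ of the points from which the steps were taken.

SATD starts at $\phi=0$, runs the epochs specified below, and returns $\hat w=F\phi$.

## Convergence of SATD

The first assumption is a standard stability property of TD. It holds on-policy with $H=1/(1-\gamma)$ when the discounts are at most $\gamma<1$. It also covers off-policy emphatic TD(0) (Appendix B).

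**Assumption 1.** $\mathbb E D^\top D\preceq A+A^\top$, and for some $H\ge1$, $\|p\|_C^2\le H\|p\|_A^2$ for all $p$.

The second assumption concerns the leverage $\ell_t={\rm tr}\,X(C+tI)^{-1}X^\top$. Fix levels $0<\mu\le\theta\le\nu$. Here $\mu$ is the smallest eigenvalue to be resolved, $\nu$ is the clipping level, and $\theta$ tunes the momentum.

**Assumption 2.** There are numbers $1\le k\le L_\nu\le L_\theta$, with $k\le d$, such that ${\rm tr}\,C(C+\nu I)^{-1}\le k$ and

$$\mathbb E[\ell_tX^\top X]\preceq L_tC\quad(t=\theta,\nu),\qquad \mathbb E[\ell_\theta D^\top D]\preceq L_\theta(A+A^\top).$$

The matrix inequalities hold if $\ell_t\le L_t$ almost surely. They also hold for transitions with *bounded kurtosis*, meaning that every linear form $f$ in $(X,D)$ has $\mathbb Ef^4=O((\mathbb Ef^2)^2)$. In that case Cauchy–Schwarz gives them with $L_t=O({\rm tr}\,C(C+tI)^{-1})$.

**Parameters.** Fix $\delta\in(0,1)$, and put $\iota=\log(ed/\delta)$, $\beta=L_\theta/L_\nu$ and $\mu'=\mu/8$. The setup uses $\lceil c\iota\rceil$ batches, and

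$$s=\lceil c(k+\iota)\iota\rceil,\quad m=\lceil c\iota^2L_\nu\rceil\ge s,\quad m'=\lceil c\iota L_\theta\theta/\mu\rceil,\quad h=\lceil8\log(4+4\lambda_1/\nu)\rceil,$$

$$\alpha=\frac1{1920},\quad\alpha'=\frac1{660\nu},\quad\tau=\frac1{660}\min\Big\{\frac{\mu'}{\beta\theta},\sqrt{\frac{\mu'}{\beta\nu}}\Big\},\quad T=\Big\lceil\frac{24}\tau\Big\rceil .$$

The sample counts are

$$N_0=L_\theta\frac\theta\mu+\sqrt{L_\theta L_\nu\frac\nu\mu},\qquad N_1=\lceil cH\iota^2hN_0\rceil,\qquad N=c\iota N_1 .$$

Given a budget $n$ and $\varepsilon\in(0,\frac12]$, let $n'=\lfloor\varepsilon n/6\rfloor$ and $n_0=56N_1$. SATD runs $\lfloor n'/n_0\rfloor$ epochs of size $(n_0,n_0)$, one of size $(n',n')$, and a last one of size $(n-6n',n')$.

**Theorem 1.** *Under Assumptions 1 and 2, let $\eta=0$, $\mu\le\lambda_d$ and $n\ge N/\varepsilon$. Then SATD reads at most $n$ samples and stores $O(d+s^2)$ numbers. There is an event $\Omega$, determined by the setup and of probability at least $1-\delta$, such that*

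$$\mathbb E\Big[\|\hat w-w^\star-A^{-1}\bar\xi\|_A^2\;\Big|\;\Omega\Big]\le2^{-\varepsilon n/N}\|w^\star\|_A^2+\frac{N}{\varepsilon^2n}\cdot\frac{\sigma^2}{n}.$$

*Here $\sigma^2=\mathbb E\|A^{-1}\xi\|_A^2$, and $\bar\xi$ is the average over the $n-6n'\ge(1-\varepsilon)n$ samples that open the last epoch.*

*Proof.* Appendix B does the resource accounting. For later use, we allow either $\eta=0$ with $\mu\le\lambda_d$, or $\eta=\mu$. Let $\Omega$ be the event that the following three conditions hold. Appendix A shows that $\Pr(\Omega)\ge1-\delta$.

- Condition **I**: $\frac12C_\nu\preceq Q-\eta I\preceq2C_\nu$, where $C_\nu=\nu C(C+\nu I)^{-1}$.
- Condition **II**: for all $p$ and $t\in\{\theta,\nu\}$, we have $\mathbb E\|F^\top\hat Cp\|_{W_t}^2\le c\iota L_t\|p\|_C^2$ and $\mathbb E\|F^\top\hat Ap\|_{\Gamma^{-1}}^2\le m'\|p\|_A^2$. The expectations are over one fresh sample.
- Condition **III**: $\frac18G^{-1}\preceq M\preceq G^{-1}$.

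Fix a setup in $\Omega$. Condition I, the inequality $U^\top GU\preceq C$ and the choice of $h$ give

$$\tfrac\mu4I\preceq Q\preceq3\nu I,\qquad(\tfrac78)^h\,\|G^{1/2}UQ^{-1/2}\|^2\le(\tfrac78)^h\,2(1+\lambda_1/\nu)\le\tfrac12.\tag{6}$$

Put $\beta_\nu=1$ and $\beta_\theta=\beta$. Condition II and the choice of $m$ give

$$\mathbb E\|(\hat\Gamma-\Gamma)\phi\|_{W_t}^2\le\tfrac{1}{16}\beta_t\|\phi\|_\Gamma^2\qquad(t=\theta,\nu).\tag{7}$$

By Condition III, $I-MG$ contracts the $G$-norm by $\frac78$, and $I-GM$ contracts the $G^{-1}$-norm by $\frac78$. Also $\|Mq\|_G\le\|q\|_{G^{-1}}$ for all $q$.

**The lift.** After $j$ factors of (3) have been applied to $J_0y$, the vector has the form $\phi_j=Ry+Ju_j$. Here $u_0=Uy$ and

$$u_{j+1}=(I-MG)u_j-MJ^\top(\hat\Gamma_{j+1}-\Gamma)\phi_j.$$

The last term is conditionally centered, and $\|\phi_j\|_\Gamma^2=\|y\|_Q^2+\|u_j\|_G^2$. Since $\frac{49}{64}+\frac1{16}\le\frac78$, equations (2) and (7) give

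$$\mathbb E\|u_{j+1}\|_G^2\le\tfrac78\,\mathbb E\|u_j\|_G^2+\tfrac1{16}\|y\|_Q^2 .$$

With (6), this yields $\mathbb E\|u_h\|_G^2\le\|y\|_Q^2$. Hence, using Jensen's inequality for the mean,

$$\mathbb E\|\hat Ry\|_\Gamma^2\le2\|y\|_Q^2,\qquad\bar R:=\mathbb E\hat R=R+JV\quad\text{with}\quad V^\top GV\preceq Q.\tag{8}$$

**The transposed lift.** The recursion is now $\psi_{j+1}=\psi_j-\hat\Gamma JMJ^\top\psi_j$, with $\psi_0=\psi$ and a fresh batch at each step. Put $q_j=J^\top\psi_j$, $a_j=R^\top\psi_j$ and $\chi_j=(\hat\Gamma-\Gamma)JMq_j$. Because $R^\top\Gamma J=0$,

$$q_{j+1}=(I-GM)q_j-J^\top\chi_j,\qquad a_{j+1}=a_j-R^\top\chi_j.$$

By (7), $\mathbb E\|\chi_j\|_{W_t}^2\le\frac1{16}\beta_t\,\mathbb E\|q_j\|_{G^{-1}}^2$. Taking $t=\nu$ gives $\mathbb E\|q_j\|_{G^{-1}}^2\le(\frac78)^j\|q_0\|_{G^{-1}}^2$. The sequence $a_j$ is therefore a martingale whose increments have geometrically decaying variance bounds, and

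$$\mathbb E\|a_h\|_{(Q+tI)^{-1}}^2\le\|a_0\|_{(Q+tI)^{-1}}^2+\tfrac12\beta_t\|q_0\|_{G^{-1}}^2 .$$

The output is $J_0^\top\psi_h=a_h+U^\top q_h$. By (6), $\mathbb E\|U^\top q_h\|_{Q^{-1}}^2\le\frac12\|q_0\|_{G^{-1}}^2$. Combining these bounds with (2),

$$\mathbb E\|\hat R^\top\psi\|_{(Q+tI)^{-1}}^2\le2\|\psi\|_{W_t}^2+\beta_t\|\psi\|_{W_\nu}^2\qquad(t=\theta,\nu).\tag{9}$$

**The sampled inverse.** We show that $B=\mathbb E\hat B$ is symmetric and that

$$B\succeq\tfrac1{24}\Gamma^{-1},\qquad\mathbb E\|\hat Bg\|_\Gamma^2\le20\|g\|_{\Gamma^{-1}}^2.\tag{10}$$

Put $\bar Q=\bar R^\top\Gamma\bar R$, $y^\star=\bar Q^{-1}\bar R^\top g$ and $\varsigma=\|g\|_{\Gamma^{-1}}$. Then $Q\preceq\bar Q\preceq2Q$ by (8), and $\|y^\star\|_{\bar Q}\le\varsigma$ by Cauchy–Schwarz. Independence gives $\mathbb E\nabla(y)=\bar Q(y-y^\star)$.

Let $Z=\|y-y^\star\|_{\bar Q}^2+\varsigma^2$. By (8), $\mathbb E\|\hat Ry\|_\Gamma^2\le4Z$. Since $W_t\preceq\Gamma^{-1}$, the vector $\psi=\hat\Gamma\hat Ry-g$ satisfies $\mathbb E\|\psi\|_{W_t}^2\le10Z+\beta_tZ/4\le11\beta_tZ$. Now (9) and $Q+\nu I\preceq4\nu I$ give

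$$\mathbb E\|\nabla(y)\|^2\le132\,\nu Z,\qquad\mathbb E\|\nabla(y)\|_{(\bar Q+\theta I)^{-1}}^2\le33\,\beta Z.\tag{11}$$

Fix an eigenvector of $\bar Q$. Its eigenvalue $\bar\lambda$ is at least $2\mu'$. Let $z,v,y,\nabla$ denote the coordinates of $z_i-y^\star$, $v_i-y^\star$, $y_i-y^\star$ and $\nabla_i$ along it. Put $\tilde v=(1-\tau)v+\tau y$. One step of (4) gives, conditionally on the past,

$$\mathbb Ez_+^2=(1-2\alpha'\bar\lambda)y^2+\alpha'^2\,\mathbb E\nabla^2,\qquad\frac{\mu'}{\bar\lambda}\mathbb Ev_+^2=\frac{\mu'}{\bar\lambda}\tilde v^2-2\tau\tilde vy+\frac{\tau^2}{\mu'\bar\lambda}\mathbb E\nabla^2 .$$

Convexity gives $\tilde v^2\le(1-\tau)v^2+\tau y^2$. The identity $\tau\tilde v=y-(1-\tau)z$ gives $-2\tau\tilde vy\le(1-\tau)z^2-(1+\tau)y^2$. Thus $\Phi=z^2+\mu'v^2/\bar\lambda$ satisfies

$$\mathbb E\Phi_+\le\Phi-\Big(\frac\tau2+2\alpha'\bar\lambda\Big)y^2+\Big(\alpha'^2+\frac{\tau^2}{\mu'\bar\lambda}\Big)\mathbb E\nabla^2 .$$

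Multiply this inequality by $\bar\lambda/(\tau+\alpha'\bar\lambda)$. The subtracted term is then at least $\frac12\bar\lambda y^2$, and the coefficient of $\mathbb E\nabla^2$ is at most

$$\alpha'+\frac{\tau^2}{\mu'(\tau+\alpha'\bar\lambda)}\le\frac1{660\nu}+\frac1{660\beta(\bar\lambda+\theta)}.$$

Let $\Psi_i$ be the sum of the weighted potentials over an orthonormal eigenbasis. By (11), the noise terms total at most $Z/4$, so

$$\mathbb E\Psi_{i+1}\le\mathbb E\Psi_i-\tfrac14\mathbb E\|y_i-y^\star\|_{\bar Q}^2+\tfrac14\varsigma^2 .$$

Since $\Psi_0\le\frac3{2\tau}\|y^\star\|_{\bar Q}^2$ and $T\ge24/\tau$, summation and convexity give

$$\mathbb E\|\bar y-y^\star\|_{\bar Q}^2\le\varsigma^2+\tfrac14\|y^\star\|_{\bar Q}^2.\tag{12}$$

Hence $\mathbb E\|\bar y\|_Q^2\le\frac92\varsigma^2$. By (8), $\mathbb E\|\hat Bg\|_\Gamma^2\le2\varsigma^2+4\,\mathbb E\|\bar y\|_Q^2\le20\varsigma^2$.

The means of the iterates follow (4) with exact gradients. Therefore $\mathbb E\bar y=P\bar Qy^\star$, where $P$ is a polynomial in $\bar Q$. Exact gradients satisfy (11) with $\varsigma=0$, for every $y^\star$. Thus (12) gives $\|I-P\bar Q\|\le\frac12$, and so $P\succeq\frac14Q^{-1}$.

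It follows that $B=JMJ^\top+\bar RP\bar R^\top$ is symmetric. By (2) and (8),

$$\varsigma^2=\|R^\top g\|_{Q^{-1}}^2+\|J^\top g\|_{G^{-1}}^2\le2\|\bar R^\top g\|_{Q^{-1}}^2+3\|J^\top g\|_{G^{-1}}^2\le24\,g^\top Bg .$$

This proves (10). One application of $\hat B$ reads $O(Thm)=O(\iota^2hN_0)$ samples.

**One solve.** Assumption 1 and Cauchy–Schwarz give $q^\top Ap\le\sqrt2\,\|q\|_C\|p\|_A$. Including the ridge terms, we obtain

$$\|\phi\|_\Gamma^2\le H\|\phi\|_{\tilde A}^2,\qquad\tfrac1H\|\phi\|_{\tilde A}^2\le\|\tilde A\phi\|_{\Gamma^{-1}}^2\le2\|\phi\|_{\tilde A}^2.\tag{13}$$

The middle inequality uses $\phi^\top\tilde A\phi\le\|\phi\|_\Gamma\|\tilde A\phi\|_{\Gamma^{-1}}$.

In (5), condition on $g$ and put $p^\star=\tilde A^{-1}g$. Write $\Delta_t=p_t-p^\star$ and $\Delta_{t+1}=\Delta_t+\alpha f_t$. The conditional mean of $f_t$ is $-B\tilde A\Delta_t$. By (10), (13) and Condition II, its conditional second moment satisfies

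$$\mathbb E\|f_t\|_{B^{-1}}^2\le480\big(2\|\Delta_t\|_{\tilde A}^2+\|p_t\|_{\tilde A}^2\big)\le\alpha^{-1}\big(\|\Delta_t\|_{\tilde A}^2+\|p^\star\|_{\tilde A}^2\big).$$

Consequently,

$$\mathbb E\|\Delta_{t+1}\|_{B^{-1}}^2\le\mathbb E\|\Delta_t\|_{B^{-1}}^2-\alpha\,\mathbb E\|\Delta_t\|_{\tilde A}^2+\alpha\|p^\star\|_{\tilde A}^2 .$$

Since $\|\cdot\|_{B^{-1}}^2\le24H\|\cdot\|_{\tilde A}^2$, induction gives $\mathbb E\|\Delta_t\|_{B^{-1}}^2\le24H\|p^\star\|_{\tilde A}^2$. Summing over $T'\ge H$ steps gives $\sum_{t<T'}\mathbb E\|\Delta_t\|_{\tilde A}^2\le cT'\|p^\star\|_{\tilde A}^2$.

We now use the averaging identity of Polyak and Juditsky (1992):

$$T'B\tilde A(\bar p-p^\star)=\frac{\Delta_0-\Delta_{T'}}\alpha+\sum_{t<T'}(f_t+B\tilde A\Delta_t).$$

The sum is a martingale. By the preceding bounds, the right side has mean squared $B^{-1}$-norm at most $cT'\|p^\star\|_{\tilde A}^2$. By (10) and (13), the left side has squared $B^{-1}$-norm at least $T'^2\|\bar p-p^\star\|_{\tilde A}^2/(24H)$. Each step reads $O(\iota^2hN_0)$ samples, so

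$$\mathbb E\|\bar p-p^\star\|_{\tilde A}^2\le\frac{N_1}{n_2}\|p^\star\|_{\tilde A}^2\qquad(n_2\ge N_1).\tag{14}$$

**Convergence rate.** All norms in this step are $\tilde A$-norms. Define

$$\phi^\star=\tilde A^{-1}F^\top b,\qquad\tilde\xi=F^\top(\hat b-\hat AF\phi^\star)-\Lambda\phi^\star,\qquad\tilde\sigma^2=\mathbb E\|\tilde A^{-1}\tilde\xi\|^2 .$$

Consider an epoch with $n_1\ge n_2\ge n_0$ and initial error $\Delta=\phi-\phi^\star$. Then $p^\star=-\Delta+\zeta-\zeta'$, where $\zeta$ is the average of $\tilde A^{-1}\tilde\xi$ over the $n_1$ samples and $\zeta'=\tilde A^{-1}F^\top(\bar A-A)F\Delta$. By (13), Condition II and $Hm'\le N_1$,

$$\mathbb E\|\zeta\|^2\le\tilde\sigma^2/n_2,\qquad\mathbb E\|\zeta'\|^2\le(N_1/n_2)\,\mathbb E\|\Delta\|^2.\tag{15}$$

The new error satisfies $\Delta^+-\zeta=(\bar p-p^\star)-\zeta'$. Hence (14) gives

$$\mathbb E\|\Delta^+-\zeta\|^2\le\frac{14N_1}{n_2}\Big(\mathbb E\|\Delta\|^2+\frac{\tilde\sigma^2}{n_2}\Big).\tag{16}$$

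For $n_2=n_0$, this implies $\mathbb E\|\Delta^+\|^2\le\frac12\mathbb E\|\Delta\|^2+3\tilde\sigma^2/n_0$. Put $\varpi=2^{-\lfloor n'/n_0\rfloor}\|\phi^\star\|^2$. After the short epochs, $\mathbb E\|\Delta\|^2\le\varpi+6\tilde\sigma^2/n_0$. By (15) and (16), the next epoch reduces this to at most $\varpi+6\tilde\sigma^2/n'$. For the last epoch, (16) then gives

$$\mathbb E\|\Delta^+-\zeta\|^2\le\varpi+\frac{98N_1\tilde\sigma^2}{n'^2}\le2^{-\varepsilon n/N}\|\phi^\star\|^2+\frac{N\tilde\sigma^2}{\varepsilon^2n^2}.\tag{17}$$

When $\eta=0$, we have $\tilde AJ_0=F^\top A$. Thus $\phi^\star=J_0w^\star$, $\zeta=J_0A^{-1}\bar\xi$ and $\tilde\sigma=\sigma$. The theorem follows because $\|F\phi\|_A\le\|\phi\|_{\tilde A}$. ∎

Theorem 1 should be read against (1). Once $n$ is large compared with $N/\varepsilon^2$ and the initial error has decayed, SATD has the first-order error of LSTD run on a $1-\varepsilon$ fraction of the data. Since $\|p\|_C^2/H\le\|p\|_A^2\le2\|p\|_C^2$, the same holds for the value error $\|\hat w-w^\star\|_C$, with $HN$ in place of $N$.

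To see the effect of rank, suppose that the kurtosis is bounded, and write ${\rm tail}_j=\sum_{i>j}\lambda_i$. For integers $k\le j\le d$, take

$$\mu=\lambda_d,\qquad\theta=\max(\mu,{\rm tail}_j/j),\qquad\nu=\max(\mu,{\rm tail}_k/k).$$

The trace of $C(C+tI)^{-1}$ is at most $2j$ at $t=\theta$ and at most $2k$ at $t=\nu$. With memory $O(d)+\tilde O(k^2)$, we therefore obtain

$$N=\tilde O\left(H\min_{k\le j\le d}\left\{j+\frac{{\rm tail}_j}{\lambda_d}+\sqrt{\frac{j\,{\rm tail}_k}{\lambda_d}}\right\}\right).\tag{18}$$

The top $k$ eigenvalues appear only in the logarithm $h$. If the others are within a constant factor of each other, then $N=\tilde O(Hd)$. For constant $\delta$ and $k\le\sqrt d/\log d$, the memory and the amortized time per step after setup are both $O(d)$.

**On the storage of subquadratic methods.** The saving cannot be obtained by compressing a preconditioner. For $Y\in\mathbb R^{(d-k)\times k}$ with $\|Y\|\le1$, and for $\kappa>16$, let $C_Y=I+\kappa[I;Y][I;Y]^\top$.

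**Proposition 1.** *Let $\mathcal B$ be a set of positive definite matrices. Suppose that for each $Y$, some $B\in\mathcal B$ gives $B^{1/2}C_YB^{1/2}$ condition number at most $\kappa^{1/4}$. Then $\log_2|\mathcal B|\ge k(d-k)\log_2(\kappa^{1/4}/2)$.*

*Proof.* If one $B$ serves both $Y$ and $Y'$, then $tC_Y\preceq C_{Y'}\preceq t\sqrt\kappa\,C_Y$ for some $t>0$. Both traces lie in $[d+\kappa k,\,d+2\kappa k]$, so $t\le2$. Testing the upper bound on $(-Y^\top u,u)$, for unit $u$, gives $\kappa\|(Y'-Y)^\top u\|^2\le4\sqrt\kappa$. The matrices served by one $B$ thus lie in an operator-norm ball of radius $2\kappa^{-1/4}$. Comparing volumes gives the claim. ∎

For Gaussian features with covariance $C_Y$, the mean operator $FBF^\top$ of SATD is within constant factors of $C_Y^{-1}$, by (10). SATD applies this operator in expectation without ever holding a description of it.

The decomposition (2) underlies classical two-level preconditioners (Mandel 1993). Lok and Rebrova (2025) iterate on a Schur complement, but store the low-rank factor. The closest idea is due to Balabanov et al. (2025), who deflate a random range without storing its basis. Their method multiplies by the same matrix exactly and repeatedly. A stream offers each matrix only once, and a batch of $m\ll d$ transitions has rank at most $m$. The sampled lift (3), with the bounds (8) and (9), is our way of overcoming this.

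The other ingredients have precedents. Products of fresh random factors were used to sample inverse Hessians by Agarwal, Bullins, and Hazan (2017). Our potential $\Psi$ reweights that of Jain et al. (2018), and $\theta$ plays the role of the auxiliary cutoff of Wan and Fang (2026). The recentered epochs follow Frostig et al. (2015) and Li, Lan, and Pananjady (2021). Kelner et al. (2022) obtain polylogarithmic dependence on the condition number when the spectrum consists of a few narrow clusters, which we do not assume.

## Comparison with the best known rates

For regression, taking $k=1$ and $j=d$ in (18) recovers the threshold $\sqrt{d\,{\rm tr}\,C/\lambda_d}$ of Jain et al. (2018), up to logarithms. Within the same linear memory, SATD replaces ${\rm tr}\,C$ by the sum of the eigenvalues beyond the first $\sqrt d/\log d$.

The sharpest memory-dependent rates that we know are those of Wan and Fang (2026). They study regression with exponents $\mathsf a,\mathsf b>1$ and assume

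$$\lambda_i\asymp i^{-\mathsf a},\qquad\lambda_i(w_i^\star)^2\lesssim i^{-\mathsf b},\qquad\mathbb E\xi\xi^\top\preceq O(1)\,C,\qquad\mathbb E[xx^\top Yxx^\top]\preceq O(1)\,{\rm tr}(CY)\,C$$

for all $Y\succeq0$. Here $w_i^\star$ are the coordinates of $w^\star$ in the eigenbasis of $C$. Put

$$\mathsf b_0=\frac{\mathsf a^2}{2\mathsf a-1},\qquad\rho=\frac{\mathsf b_0-\mathsf b}{\mathsf b(\mathsf b_0-1)}.$$

They show that momentum alone attains the minimax rate $n^{-(\mathsf b-1)/\mathsf b}$ when $\mathsf b\ge\mathsf b_0$. We treat the remaining case.

**Corollary 1.** *In this setting, let $1<\mathsf b<\mathsf b_0$, $n^{1/\mathsf b}\le d\le n^{O(1)}$ and $1\le k\le n^\rho$. With memory $O(d)+\tilde O(k^2)$, SATD followed by a norm check on its output achieves*

$$\mathbb E\|\hat w-w^\star\|_C^2=\tilde O\Big(\big(n^{1/\mathsf b_0}k^{1-1/\mathsf b_0}\big)^{1-\mathsf b}\Big).$$

The proof is in Appendix A. This is the rate of their Theorem 4.1 at rank $k$, for which they use order $dk$ memory and time per sample. Their Theorem 4.2 shows that this rate is optimal, up to logarithms, in a class of momentum methods with a fixed preconditioner equal to a multiple of the identity plus rank $k$. SATD lies outside that class.

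The memory sufficient for the minimax rate thus drops from $dn^\rho$ to about $d+n^{2\rho}$. In their example $(\mathsf a,\mathsf b)=(6,2)$ with $d\asymp\sqrt n$, it drops from $d^{1.56}$ to about $d^{1.12}$. Moreover, $2\rho<1/\mathsf b$ exactly when $\mathsf b>(1+\mathsf b_0)/2$. Linear memory therefore attains the minimax rate, up to logarithms, on the upper half of the interval $1<\mathsf b<\mathsf b_0$, throughout which their class needs polynomially growing rank.

## Conclusion and future work

Rank-$k$ acceleration does not require $k$ stored vectors. A random projection and one small matrix suffice, because the data stream can supply the rest of the preconditioner with bounded relative variance. The solution remains the TD fixed point, and the leading error remains that of LSTD.

We have not shown that the $k^2$ term is necessary. At $k=d$, this is closely related to a conjecture of Sharan, Sidford, and Valiant (2019) on ill-conditioned regression. SATD also needs bounds on the spectral and moment parameters, and its constants were chosen for the proof. We have not run experiments or analyzed rounding errors. An adaptive single-loop version would be the natural next step.

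## Appendix A: Convergence proofs

We use four standard inequalities. The first is Proposition 2.1 of Tropp (2011). The others follow from Theorems 5.1.1, 4.1.1 and 6.6.1 of Tropp (2015). Here $\omega$ is a vector of independent random signs, and $\bar Y$ is the average of $j$ independent copies of a symmetric $d_1\times d_1$ matrix $Y$.

- **(a)** If $f$ is convex and 1-Lipschitz, then $\Pr(f(\omega)\ge\mathbb Ef+t)\le e^{-t^2/8}$.
- **(b)** Let $0\preceq Y\preceq vI$. If $\mathbb EY\succeq I$, then $\Pr(\bar Y\not\succeq I/2)\le d_1e^{-j/(8v)}$. If $\mathbb EY=I$, then also $\Pr(\bar Y\not\preceq2I)\le d_1e^{-j/(3v)}$.
- **(c)** If the $d_1\times d_2$ matrices $K_i$ satisfy $\sum K_iK_i^\top\preceq I$ and $\sum K_i^\top K_i\preceq I$, then $\Pr(\|\sum\omega_iK_i\|\ge t)\le(d_1+d_2)e^{-t^2/2}$.
- **(d)** If $\mathbb EY=0$, $Y\preceq I$ and $\mathbb EY^2\preceq vI$ with $v\ge1$, then $\Pr(\bar Y\not\preceq I/2)\le d_1e^{-j/(10v)}$.

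We allow each of the three conditions failure probability $\delta/3$. Each row of $\sqrt s\,S$ is marginally a vector of independent signs. Given the column signs, the rows are i.i.d. with second moment $I$.

**Proof for condition I.** Let $P_\nu=C^{1/2}(C+\nu I)^{-1/2}$, so that $\|P_\nu\|\le1$ and $\|P_\nu\|_F^2\le k$. The Woodbury identity gives

$$Q-\eta I=\nu P_\nu\big(P_\nu S^\top SP_\nu+I-P_\nu^2\big)^{-1}P_\nu .$$

By (a) and a union bound, each of the fewer than $2d$ signed Hadamard rows $\omega$ has $\|P_\nu\omega\|^2\le c(k+\iota)$, except with total probability $\delta/6$. Given such signs, apply (b) to $Y=P_\nu\omega\omega^\top P_\nu+I-P_\nu^2$, whose mean is $I$. The matrix in parentheses then lies between $I/2$ and $2I$, except with probability $\delta/6$. Since $C_\nu=\nu P_\nu^2$, the condition follows.

**Proof for condition II.** For $t\in\{\eta,\theta,\nu\}$, let $V_t=(F^\top CF+{\rm diag}(tI,\nu I))^{-1}$. Then $W_t\preceq V_t$ and $\Gamma^{-1}=V_\eta$. For $x\in\mathbb R^d$, $z=(C+tI)^{-1}x$ and $\phi=(y,u)$, we have

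$$\phi^\top F^\top x=(F\phi)^\top Cz+t\,y^\top z+t\,u^\top Sz .$$

Cauchy–Schwarz and $t\le\nu$ therefore give

$$\|F^\top x\|_{V_t}^2\le\|x\|_{(C+tI)^{-1}}^2+t\,\|S(C+tI)^{-1}x\|^2.\tag{19}$$

Take $x=X^\top Yp$, where $Y$ is $X$ or $D$, and define $\|p\|_*^2=\mathbb E[\ell_t\|Yp\|^2]$. The first term in (19) has expectation at most $\|p\|_*^2$.

For the second term, let $z_1,\dots,z_d$ be the columns of $\sqrt t\,X(C+tI)^{-1}$. They satisfy $\sum\|z_i\|^2\le\ell_t$. Define $K_ip=z_i^\top Yp$, regarded as an element of $L^2$ of the sample distribution. By Cauchy–Schwarz,

$$\sum_i\|K_ip\|_{L^2}^2\le\|p\|_*^2,\qquad\Big\|\sum_iK_ip_i\Big\|_{L^2}^2\le\sum_i\|p_i\|_*^2 .$$

After quotienting out the null vectors of $\|\cdot\|_*$, these are the two hypotheses of (c). The domain has dimension at most $d$, and the ranges span at most $d^2$ dimensions. Integrating the tail bound shows that $K_\omega=\sum\omega_iK_i$ satisfies $\mathbb E\exp(\|K_\omega\|^2/4)\le1+d+d^2$.

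By Jensen's and Markov's inequalities, the average of $\|K_\omega\|^2$ over the rows $\omega$ of $\sqrt s\,S$ is at most $c\iota$, except with probability $\delta/9$. The expectation of the second term in (19) is the average of $\|K_\omega p\|_{L^2}^2$ over these rows. Hence

$$\mathbb E\|F^\top X^\top Yp\|_{V_t}^2\le c\iota\,\|p\|_*^2\qquad\text{for all }p .$$

Apply this to $(t,Y)=(\theta,X)$, $(\nu,X)$ and $(\eta,D)$, and use Assumption 2. In the last case we also use $\ell_\eta\le2(\theta/\mu)\ell_\theta$, which holds because $C+\theta I\preceq2(\theta/\mu)(C+\eta I)$.

**Proof for condition III.** Fix $S$ satisfying Condition II, and let $Y=G^{-1/2}S\hat CS^\top G^{-1/2}$. Then $Y\succeq0$ and $\mathbb EY\preceq I$. By (2) and Condition II, applied to $p=S^\top G^{-1/2}u$, we have $\mathbb EY^2\preceq c\iota L_\nu I$.

Call a setup batch *good* if $\hat G=S\bar CS^\top+\nu I\succeq G/2$. Applying (d) to $\mathbb EY-Y$ shows that all setup batches are good, except with probability $\delta/6$.

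Conditioned on this event, the matrices $G^{1/2}\hat G^{-1}G^{1/2}$ are i.i.d. and at most $2I$. This gives $M\preceq G^{-1}$. Also $\mathbb E[\hat G\mid\text{good}]\preceq G/\Pr(\text{good})\preceq2G$. By operator convexity of the inverse, these matrices have conditional mean at least $I/2$. By (b), their average is at least $I/4$, except with probability $\delta/6$. Thus $M\succeq G^{-1}/8$. ∎

The next theorem needs no lower bound on the spectrum, so $A$ may be singular.

**Theorem 2.** *Under Assumptions 1 and 2, let $\eta=\mu$, $\varepsilon=\frac12$ and $n\ge2N$. Let $w^\star$ be any solution of $Aw=b$. Then*

$$\mathbb E\big[\|\hat w-w^\star\|_A^2\mathbf 1_\Omega\big]\le c\Big(\inf_w\big\{H\|w-w^\star\|_A^2+\eta\|w\|^2\big\}+\frac Hn\,\mathbb E\|\xi\|_{(C+\eta I)^{-1}}^2+2^{-n/(2N)}H\|w^\star\|_A^2\Big).$$

*Proof.* For any $w$, the vector $\psi=\phi^\star-J_0w$ satisfies $\tilde A\psi=F^\top A(w^\star-w)-\eta J_0w$. Take the inner product with $\psi$ and use $q^\top Ap\le\sqrt{2H}\,\|q\|_A\|p\|_A$. Cauchy–Schwarz then gives

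$$\|\psi\|_{\tilde A}^2\le2H\|w-w^\star\|_A^2+\eta\|w\|^2 .$$

Thus the bias $p=F\phi^\star-w^\star$ has $\|p\|_A^2$ at most six times the infimum. Taking $w=0$ gives $\|\phi^\star\|_{\tilde A}^2\le2H\|w^\star\|_A^2$.

Next, $\tilde\xi=F^\top\xi-F^\top(\hat A-A)p$. On $\Omega$, equation (13) and Condition II give

$$\tilde\sigma^2\le2H\,\mathbb E\|F^\top\xi\|_{\Gamma^{-1}}^2+2Hm'\|p\|_A^2 .$$

By (19) and $\mathbb ES^\top S=I$, the average of $\mathbb E\|F^\top\xi\|_{\Gamma^{-1}}^2$ over $S$ is at most $2\,\mathbb E\|\xi\|_{(C+\eta I)^{-1}}^2$. Since $Hm'\le n$, the result follows from (15) and (17). ∎

**Proof of Corollary 1.** Here $A=C$ and $H=1$, and constants may depend on the problem class. For a cutoff $r\ge k$, define $j\in[k,r]$ by $j^{2\mathsf a-1}=r^{\mathsf a}k^{\mathsf a-1}$. Take $\nu=k^{-\mathsf a}$, $\theta=j^{-\mathsf a}$ and $\eta=\mu=r^{-\mathsf a}$.

For $t\ge1$ we have ${\rm tr}\,C(C+t^{-\mathsf a}I)^{-1}=O(t)$. Assumption 2 therefore holds with rank parameter $O(k)$, $L_\nu\asymp k$ and $L_\theta\asymp j$. It follows that

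$$N_0\asymp j^{1-\mathsf a}r^{\mathsf a}+\sqrt{jk^{1-\mathsf a}r^{\mathsf a}}\asymp r^{\mathsf b_0}k^{1-\mathsf b_0}.$$

Set $\delta=d^{-\mathsf a}/n$ and $r=(n/\log^cn)^{1/\mathsf b_0}k^{1-1/\mathsf b_0}$. For large $n$, we then have $n\ge2N\log_2n$ and $k\le r\le n^{1/\mathsf b}$.

In Theorem 2, let $w$ keep the first $\lfloor r\rfloor$ coordinates of $w^\star$. Since $\mathsf b<\mathsf b_0<\mathsf a$, both terms in the infimum are $O(r^{1-\mathsf b})$. The remaining terms are $O(r/n)=O(r^{1-\mathsf b})$.

Finally, return zero whenever $\|\hat w\|$ exceeds a large multiple of $d^{\mathsf a/2}$. Since $\|w^\star\|_C=O(1)$, such an output has $\|\hat w\|_C\ge2\|w^\star\|_C$, so the replacement never increases the error. It also caps the squared error at $O(d^{\mathsf a})$. The complement of $\Omega$ therefore contributes $O(1/n)$. ∎

Our last result replaces independent transitions by one trajectory. Let the state chain have kernel $\mathsf P$ and stationary law $\pi$. Suppose that, for an integer $t_{\rm mix}$, the law after $t$ steps from any state is within $2^{-\lfloor t/t_{\rm mix}\rfloor}$ of $\pi$ in total variation.

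Put $t_g=t_{\rm mix}\lceil\log_2(n/\delta)\rceil$ and $n'=\lfloor\varepsilon n/(14t_g)\rfloor$. Let the last epoch average over a window of $\lceil(1-\varepsilon)n\rceil$ consecutive transitions. Skip $t_g$ steps before this window and before each sample outside it. At most $n$ steps are used.

**Theorem 3.** *Let $\lambda=0$, and suppose that a stationary transition satisfies the hypotheses of Theorem 1. After enlarging the constant in $N$, the bound of Theorem 1 holds for $n\ge t_gN/\varepsilon$, with $t_gN$ in place of $N$ and $t_g\sigma^2$ in place of $\sigma^2$. The expectation is restricted to an event of probability at least $1-2\delta$.*

*Proof.* Sequential maximal coupling replaces the at most $n$ retained segments by independent stationary ones, except with probability $\delta$. For the coupled data, the proof of Theorem 1 changes only at (15) in the last epoch.

Let $\Pi$ denote averaging under $\pi$. The operator $\mathsf P^t-\Pi$ has norm at most $2$ on $L^1(\pi)$ and at most $2\cdot2^{-\lfloor t/t_{\rm mix}\rfloor}$ on $L^\infty(\pi)$. By interpolation, its $L^2$ norms sum to $O(t_{\rm mix})$. Summing covariances shows that the variance of a window average is at most $ct_{\rm mix}$ times its value under independence.

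The window has length at least $t_gn'$. Hence (15) and (16) hold with $n_2=n'$ and larger constants, and the conclusion follows as in (17). ∎

The leading term in Theorem 3 uses consecutive transitions, so the skipping affects only the remainder.

## Appendix B: Algorithmic details

**Resources.** The setup reads $O(\iota^3L_\nu)\le n'$ samples. The short epochs and the intermediate epoch together read at most $4n'$, and the last epoch reads at most $n-5n'$. The total is at most $n$.

The sketch is described by $d$ signs and $s$ row indices, and can be applied in $O(d\log d+s)$ time. Recursions (3), (4) and (5) each keep a constant number of vectors. With $M$ and one working matrix during setup, the memory is $O(d+s^2)$.

The setup costs amortized $O(d\log d+s^2)$ time per transition. Afterwards, a batch costs $O(d)$ per transition, plus $O(d\log d+s^2)$ for the products with $S$, $S^\top$ and $M$. Since $m\ge s\ge\log d$, the amortized cost is $O(d+s)$ per transition.

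**Verifying Assumption 1.** Suppose that $D=X-X'$ and $\mathbb EX'^\top X'\preceq\bar\gamma^2C$ for some $\bar\gamma<1$. Then

$$\mathbb ED^\top D=A+A^\top-\big(C-\mathbb EX'^\top X'\big),\qquad p^\top Ap\ge(1-\bar\gamma)\|p\|_C^2 .$$

Assumption 1 therefore holds with $H=1/(1-\bar\gamma)$. When the discounts are at most $\gamma<1$, this covers three cases.

- *Stationary transitions.* Here $X'=\gamma_{t+1}x_{t+1}^\top$, and $\bar\gamma=\gamma$.
- *On-policy episodes with traces.* Let $\Sigma$ have entries $\Sigma_{t,t+1}=\gamma_{t+1}$ and zeros elsewhere. The terminal discount is zero. Then $D=(I-\lambda\Sigma)^{-1}(I-\Sigma)X$, so $X'=(1-\lambda)\Sigma(I-\lambda\Sigma)^{-1}X$. Thus $\bar\gamma=(1-\lambda)\gamma/(1-\lambda\gamma)\le\gamma$.
- *Off-policy episodes with emphatic TD(0).* Let $\rho_t$ be the importance ratio and $\mathsf f_{t+1}=\gamma_{t+1}\rho_t\mathsf f_t+1$ the follow-on trace. Take the rows of $X$ and $X'$ to be $x_t^\top$ and $\gamma_{t+1}x_{t+1}^\top$, each scaled by $\sqrt{\rho_t\mathsf f_t}$. We have $\gamma_{t+1}^2\rho_t\mathsf f_t\le\gamma\,\mathsf f_{t+1}$, and $\rho_{t+1}$ has conditional mean one. Hence $\bar\gamma=\sqrt\gamma$, which is the contraction modulus of Hallak et al. (2016).
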